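# Submodular Maximization from a Surrogate: The Best Guarantee Takes $\Theta(n^{\lceil K/\eta\rceil})$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm must choose $K$ of $n$ elements to maximize a monotone submodular function, but it sees only a surrogate that distorts marginal gains by up to a factor $\eta$. The best possible guarantee is $1/\eta$, and exhaustive search attains it with $\Theta(n^K)$ queries. We ask how many queries this guarantee requires. For every fixed $K$ and $\eta>1$, the answer is $\Theta(n^{\lceil K/\eta\rceil})$. It suffices to find the best predicted set of $\lceil K/\eta\rceil$ elements and complete it greedily, and no randomized algorithm with queries of any size has a smaller exponent. The reason is that cardinality can compensate for the error completely: $\lceil\eta k\rceil$ elements chosen from the surrogate are worth at least the true optimum on $k$ elements. With $O(n^t)$ queries on feasible sets and $t<K/\eta$, the optimal ratio falls short of $1/\eta$ by $\Theta_\eta(\Delta(\Delta+1)/K^2)$, where $\Delta=K-\eta t$. For integer $\eta$, the exponent $\lceil K/\eta\rceil$ also suffices to approach $1/\eta$ under every matroid of rank $K$.

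## 1 Introduction

Subset selection is often carried out on a model of the objective. Anonymous (2027) studies the case in which this model, the surrogate, predicts every marginal gain of a monotone submodular objective to within a factor $\eta$. That paper settles two query budgets for deterministic algorithms. With unlimited queries the best ratio is $1/\eta$, called the *information price*, and exhaustive search over the $\binom nK$ feasible sets attains it. With $nK$ queries on feasible sets and large $n$, the best ratio is that of greedy, an explicit function $\rho_K(\eta)$.

The formula for $\rho_K$ has a curious feature. It equals $1/\eta$ as soon as $\eta\ge K$, so for a very inaccurate surrogate a linear number of queries is as good as any number. For an exact oracle, in contrast, the best guarantee requires exponent $K$ (Nemhauser & Wolsey, 1978). The error therefore affects the cost of reaching the best guarantee as well as its value:

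*How many queries does it take to reach the information price, as a function of the error?*

We approach the question in three steps. (1) We compare the output with an optimal set of *smaller* cardinality. If that set still has much to add at the end of the run, every greedy step had a large gain. If it has little to add, the output cannot be overestimated much more than that set is. The two effects cancel when the cardinalities are in ratio $\eta$. (2) We build instances in which no query with at most $t$ optimal elements reveals anything. Their value drops below $1/\eta$ whenever $\eta t<K$. (3) We measure this drop and match its order algorithmically.

**Technical contributions.** Greedy started from the best predicted $t$-set obtains a $\min\{1,K/(\eta t)\}$ fraction of the true optimum on $t$ elements (Proposition 1). The query complexity of the ratio $1/\eta$ is $\Theta(n^{\lceil K/\eta\rceil})$, for deterministic and randomized algorithms and with or without a limit on query size (Theorem 1). At every smaller exponent we determine the loss for feasible queries up to a factor depending only on $\eta$ (Theorem 2). Under a matroid constraint, exponent $\lceil K/\lfloor\eta\rfloor\rceil$ gives ratio $1/\eta-\varepsilon$ (Theorem 3).

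## 2 Model and Preliminaries

The ground set $N$ has $n$ elements. The objective $f:2^N\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. We write $f(A\mid B)=f(A\cup B)-f(B)$, $\mathrm{OPT}_k=\max_{|Z|\le k}f(Z)$ and $z_+=\max\{z,0\}$.

**Definition 1 (Surrogate; Anonymous, 2027).** *A set function $g$ with $g(\emptyset)=0$ is a surrogate with error $\eta$ if $f(e\mid S)\le g(e\mid S)\le\eta f(e\mid S)$ for all $S$ and $e\notin S$.*

The original definition splits $\eta$ between the two sides. That amounts to rescaling $g$, which does not affect our algorithms or lower bounds. The surrogate is monotone but need not be submodular. Adding elements one at a time gives

$$f(A\mid B)\le g(A\mid B)\le \eta f(A\mid B)\qquad\text{for all }A,B.\tag{1}$$

An algorithm queries values of $g$ and returns a set $S$ with $|S|\le K$. Its ratio is the infimum of $\mathbb E f(S)/\mathrm{OPT}_K$ over instances with $\mathrm{OPT}_K>0$. Query bounds hold for every outcome of its coins. Throughout, $\eta>1$, and asymptotic query bounds refer to $n\to\infty$ with $K$ and $\eta$ fixed.

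We use the standard *averaging property* of submodular functions: for $1\le k\le|Z|$ and any $A$, some $k$-subset $Z'\subseteq Z$ has $f(Z'\mid A)\ge\frac{k}{|Z|}f(Z\mid A)$. In particular $\mathrm{OPT}_t\ge\frac tK\mathrm{OPT}_K$ for $t\le K$.

Define the set function $v$ by

$$\eta f=g+(\eta-1)v.\tag{2}$$

Thus $v(S)$ measures how far $S$ is from being overestimated by the full factor $\eta$.

**Lemma 1 (Transfer).** *For all $S,T$, we have $0\le v(T)\le f(T)$ and $v(T)\le v(S)+f(T\mid S)$.*

*Proof.* By (1), $0\le v(A\mid B)\le f(A\mid B)$. Taking $B=\emptyset$ gives the first claim. For the second, $v(T)\le v(S\cup T)\le v(S)+f(T\mid S)$. □

This is the path-independence argument of Anonymous (2027, Lemma 1 and Appendix C.2), written for arbitrary sets.

The *greedy completion* of a set $P$ with $|P|<K$ repeatedly adds an element of largest predicted gain until it has $K$ elements. Let $S$ be the result and $a$ the smallest predicted gain of an added element. Applying submodularity and (1) at the step with gain $a$ gives $f(e\mid S)\le a$ for every $e$. Hence Lemma 1 yields

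$$v(S)\ge v(Z)-a|Z|\qquad\text{for every }Z.\tag{3}$$

### Related work

The closest work is Anonymous (2027). Besides the results above, its Theorem 3 bounds deterministic algorithms with $n^c$ feasible queries by $H_{K,\tau}=1-\big(1-\frac1{\eta(K-\tau)+1}\big)^K$, where $\tau=\lceil c\rceil+1<K$, $\eta\ge\frac{K-1}{K-\tau}$ and $n$ is large. At $\eta=2$ and large $K$, this places the exponent needed for $1/\eta$ between about $0.28K$ and $K$. For queries of arbitrary size, its bounds below $1/\eta$ cover linear budgets only. Our hard instances extend its two-phase instances, which have geometrically decreasing gains followed by constant gains, from one hidden element per query to $t$.

For an exact oracle, Nemhauser & Wolsey (1978) determine the best ratio with $O(n^t)$ queries for every $t$. Partial enumeration and the hiding argument come from their work. Greedy with blocks is due to Nemhauser et al. (1978), and greedy with approximate steps was analyzed by Goundan & Schulz (2007). Feldman & Kuhnle (2025) study trading cardinality for value with an exact oracle. Errors on values, as opposed to gains, are treated by Horel & Singer (2016).

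Our matroid algorithm is a non-oblivious local search in the sense of Filmus & Ward (2014). Like that of Buchbinder & Feldman (2024), it evaluates unions of blocks. It uses the potential of Hart & Mas-Colell (1989) and exchanges a whole block at a time.

## 3 Theory

Section 3.1 gives the algorithm and Section 3.2 the matching lower bound. Section 3.3 treats smaller exponents, and Section 3.4 treats matroids.

### 3.1 A seed of $\lceil K/\eta\rceil$ elements reaches $1/\eta$

*Seeded greedy* with parameter $1\le t\le K$ finds a $t$-set of largest predicted value and returns its greedy completion, or the set itself if $t=K$. It makes at most $\binom nt+nK$ queries, all on sets of size at most $K$.

**Proposition 1 (Guarantee of seeded greedy).** *The output $S$ satisfies*

$$f(S)\ge\min\Big\{1,\frac K{\eta t}\Big\}\,\mathrm{OPT}_t .$$

*In particular, $f(S)\ge\mathrm{OPT}_K/\eta$ whenever $t\ge K/\eta$.*

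*Proof.* Let $Z$ be a $t$-set with $f(Z)=\mathrm{OPT}_t$. If $t=K$, then $\eta f(S)\ge g(S)\ge g(Z)\ge f(Z)$. Otherwise let $a$ be the smallest greedy gain. The choice of the seed gives $g(S)\ge g(Z)+(K-t)a$. By (1),

$$\eta f(S)\ge f(Z)+(K-t)a.\tag{4}$$

By (2) and (3),

$$\eta f(S)\ge g(Z)+(K-t)a+(\eta-1)\big(v(Z)-ta\big)=\eta f(Z)+(K-\eta t)a.\tag{5}$$

If $\eta t\le K$, then (5) gives $f(S)\ge f(Z)$. If $\eta t>K$, use (4) when $a\ge f(Z)/t$ and (5) when $a<f(Z)/t$. Either gives $\eta f(S)\ge Kf(Z)/t$. The last claim follows from $\mathrm{OPT}_t\ge\frac tK\mathrm{OPT}_K$. □

**Corollary 1 (Cardinality compensates for error).** *Let $1\le k\le K$ and $n\ge K+k$. A deterministic algorithm that outputs at most $K$ elements can guarantee $f(S)\ge\mathrm{OPT}_k$ if and only if $K\ge\eta k$.*

*Proof.* Sufficiency is Proposition 1 with $t=k$. For necessity we use the modular instance of Anonymous (2027, Proposition 3). Answer queries with $g(T)=|T|$. Then give weight $1$ to $k$ elements outside the output and weight $1/\eta$ to all others. The output is worth at most $K/\eta$, while $\mathrm{OPT}_k=k$. □

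### 3.2 No smaller exponent does

**Theorem 1 (Query complexity of the information price).** *Fix $K\ge1$ and $\eta>1$.*

*(i) A deterministic algorithm has ratio at least $1/\eta$ with $O(n^{\lceil K/\eta\rceil})$ queries on sets of size at most $K$.*

*(ii) There are $\delta,c>0$ such that, for all large $n$, every randomized algorithm with ratio at least $1/\eta-\delta$ needs at least $c\,n^{\lceil K/\eta\rceil}$ queries, even if it may query sets of any size.*

*Proof sketch.* Part (i) is Proposition 1. For (ii), put $t=\lceil K/\eta\rceil-1$ and hide an optimal set $O$ of value $K$. On sets with at most $t$ elements of $O$, the surrogate depends only on cardinality. Its first $t$ gains equal $1$ and its later gains are slightly smaller.

Lowering the later gains by $\epsilon$ has two effects on an output $S$ that misses $O$. It lowers $g(S)$ by $(K-t)\epsilon$. By (3), it also forces $v(S)$ up by $t\epsilon$. The net change in $\eta f(S)$ is $-(K-\eta t)\epsilon$, which is negative.

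Appendix A realizes this balance with a submodular objective. It also extends the surrogate so that it depends only on cardinality on all sets above a constant size. A query then reveals something with probability $O(n^{-t-1})$. □

The exponent is $1$ exactly when $\eta\ge K$. The range in which greedy reaches $1/\eta$ is thus the last step of a staircase with breakpoints $K/(K-1),\dots,K/2,K$.

### 3.3 Below the threshold the loss is quadratic

Let $\alpha_t$ be the supremum of the ratios achievable for all large $n$ by randomized algorithms with $O(n^t)$ queries on sets of size at most $K$. For real $z\ge0$, let $\xi^{[z]}$ denote the piecewise linear interpolation of the sequence $1,\xi,\xi^2,\dots$ at $z$.

**Theorem 2 (The ratio at smaller exponents).** *Let $t$ be an integer with $1\le t<K/\eta$. Put $\Delta=K-\eta t$ and $L=\eta(K-t)$. Then*

$$\frac{\Delta(\Delta+1)}{11\,\eta^2K^2}\ \le\ \frac1\eta-\alpha_t\ \le\ \frac{\Delta(\Delta+1)}{(\eta-1)K^2}.\tag{6}$$

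*If $\eta\ge2$ or $t$ divides $K$, then also*

$$1-\Big(1-\frac tK\Big)\Big(\frac L{L+t}\Big)^{[\Delta/t]}\ \le\ \alpha_t\ \le\ 1-\Big(1-\frac tK\Big)\Big(\frac L{L+1}\Big)^{[\Delta]}.\tag{7}$$

*The lower bounds on $\alpha_t$ are achieved by deterministic algorithms. The upper bounds on $\alpha_t$ hold even with $o(n^{t+1})$ queries.*

*Proof sketch.* The upper bounds on $\alpha_t$ use the family behind Theorem 1. The lower bound in (7) comes from adding the best predicted block of $t$ elements at each step. For (6), we greedily complete every $(t-1)$-set and must then choose a completion without seeing $f$. Inequality (3) suggests the rule: maximize the predicted value minus $(\eta-1)t$ times the smallest greedy gain. Appendix B gives the proofs. □

By (6), coming within $\delta$ of $1/\eta$ with feasible queries still requires $t\ge K/\eta-K\sqrt{11\delta}$. The threshold is therefore stable under small losses, uniformly in $K$.

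At $t=1$, both sides of (7) equal $\rho_K(\eta)$. For every $t$, the right side is strictly below $H_{K,t}$, and hence below the earlier bound $H_{K,t+1}$ for $n^t$ queries. Indeed, with $q=L/(L+1)$, we have $H_{K,t}=1-q^K$ and $q^{[\Delta]}\ge q^\Delta$, and Bernoulli's inequality gives $q^{\eta t}<1-t/K$.

**Example.** Take $K=6$ and $\eta=2$. Then $\alpha_1=\rho_6(2)\approx0.431$, and $\alpha_2$ lies between $7/15\approx0.467$ and $115/243\approx0.473$. A cubic budget already gives $1/2$, for which exhaustive search spends $\Theta(n^6)$ queries.

### 3.4 The saving extends to matroids

Under a matroid constraint, the seed may block elements that still have large gains, and (3) fails. We therefore divide the solution into blocks and let each block serve as the seed with equal probability in a potential function.

**Theorem 3 (Matroid constraints).** *For every matroid of rank $K$ and every $\varepsilon\in(0,1)$, a deterministic algorithm makes $O(n^{\lceil K/\lfloor\eta\rfloor\rceil}/\varepsilon)$ surrogate queries, all on independent sets, and returns a base $S$ with $f(S)\ge(1/\eta-\varepsilon)f(O)$, where $O$ is an optimal base.*

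The proof is in Appendix C. For integer $\eta$ and small $\varepsilon$, Theorem 1(ii) shows that this exponent is optimal already for uniform matroids.

## 4 Conclusion

A marginal-gain error $\eta$ divides the best guarantee by $\eta$. It also divides the exponent of the search needed to reach that guarantee by $\eta$, up to rounding. The saving is possible because $\lceil\eta k\rceil$ elements selected with the surrogate can replace $k$ elements selected with the objective.

**Limitations and open questions.** The results count oracle queries, and Theorem 1 treats $K$ as fixed. The exact value of $\alpha_t$ remains open for $1<t<K/\eta$. For queries of arbitrary size we prove a positive loss below the threshold, but not the rate (6). Under matroid constraints with non-integer $\eta$, we place the exponent only between $\lceil K/\eta\rceil$ and $\lceil K/\lfloor\eta\rfloor\rceil$.

## References

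Anonymous. Submodular maximization with predictions: The exact price of error. Under review at ICLR, 2027.

N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583, 2024.

M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

P. R. Goundan and A. S. Schulz. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.

C. Greene and T. L. Magnanti. Some abstract pivot algorithms. *SIAM Journal on Applied Mathematics*, 29(3), 1975.

S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3), 1989.

T. Horel and Y. Singer. Maximization of approximately submodular functions. *NeurIPS*, 2016.

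G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

## A Proofs for Section 3.2: the lower bound

Fix an integer $0\le t<K/\eta$ and put

$$\Delta=K-\eta t,\qquad L=\eta(K-t),\qquad q=\frac L{L+1},\qquad j=\lceil\Delta\rceil.$$

Then $1\le j\le K-t$, $\;q^{x-1}-q^x=q^x/L$, and $\sum_{i=1}^xq^i=L(1-q^x)$. For $\lambda>0$ and $\xi=\lambda/(\lambda+1)$, define

$$\Gamma(\lambda)=\frac{1-\xi}{\eta K}\sum_{i\ge0}\xi^i(\Delta-i)_+=\frac{\Delta-\lambda(1-\xi^{[\Delta]})}{\eta K}>0.\tag{8}$$

The two expressions agree because, as functions of $\Delta$, both vanish at $0$ and have slope $(1-\xi^{i+1})/(\eta K)$ on $[i,i+1]$.

### A.1 The hard family

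Let $0<w\le1$, let $X\in\{K,\infty\}$, and let $1=\omega_0\ge\omega_1\ge\dots\ge0$ be a convex sequence. Set $\pi_x=1$ for $x<0$, and for $x,k\ge0$ put

$$\pi_x=1-w+w\omega_x,\qquad h_x=1-\frac wL\sum_{i=1}^x\omega_i,\qquad \varphi(k)=\sum_{i=1}^k\pi_{i-t}.$$

Define

$$G(x,y)=\begin{cases}\varphi(x+y),&y\le t,\\ \varphi(x+t)+\eta(y-t)h_x,&y\ge t,\end{cases}\qquad V(x,y)=t-(t-y)_+\,\pi_x,$$

and $F=(G+(\eta-1)V)/\eta$. For a $K$-set $O$, let $f(T)=F(x,y)$ and $g(T)=G(x,y)$, where $x=\min\{|T\setminus O|,X\}$ and $y=|T\cap O|$.

**Lemma 2 (Validity and value).** *Suppose that*

$$0\le h_x\le\pi_x\quad\text{and}\quad t(\pi_{x-1}-\pi_x)\le\pi_x\qquad\text{for all integers }1\le x\le X.\tag{9}$$

*Then $f$ is normalized, monotone and submodular, its gains are at most $1$, and $g$ is a surrogate with error $\eta$. Moreover $\mathrm{OPT}_K=f(O)=K$ and $F(K,0)/K=1/\eta-w\gamma(\omega)$, where*

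$$\gamma(\omega)=\frac1{\eta K}\Big[\sum_{x=1}^{K-t}(1-\omega_x)-(\eta-1)t(1-\omega_K)\Big].$$

*Proof.* Both $G$ and $V$ vanish at $(0,0)$. Their increments on a unit step ending at $(x,y)$ are as follows.

| Step | $\partial G$ | $\partial V$ |
|---|---|---|
| in $x$, with $y\le t$ | $\pi_{x+y-t}$ | $(t-y)(\pi_{x-1}-\pi_x)$ |
| in $x$, with $y\ge t$ | $1-w+w\omega_x\frac{K-y}{K-t}$ | $0$ |
| in $y$, with $y\le t$ | $\pi_{x+y-t}$ | $\pi_x$ |
| in $y$, with $y>t$ | $\eta h_x$ | $0$ |

For $y\le t$ we have $\pi_{x+y-t}\ge\pi_x$, so (9) gives $0\le\partial V\le\partial G$ in every row. Since $\eta\,\partial F=\partial G+(\eta-1)\partial V$, it follows that $0\le\partial F\le\partial G\le\eta\,\partial F$. This proves monotonicity and the error bound.

Within each row, both entries are nonincreasing in $x$ and in $y$. The first row uses convexity of $\pi$ here. The first two rows agree at $y=t$. The third row has $\partial F=\pi_x$ at $y=t$, and the fourth has $\partial F=h_x\le\pi_x$. Once $|T\setminus O|\ge X$, further elements outside $O$ have zero true and predicted gain, and the gains of elements of $O$ no longer depend on $|T\setminus O|$. Thus every true gain is nonincreasing in both counts, and $f$ is submodular.

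The table gives $\partial F\le1$, and substitution gives $F(0,K)=K$. Hence $O$ is optimal. Finally,

$$\eta F(K,0)=K-\sum_{x=1}^{K-t}(1-\pi_x)+(\eta-1)t(1-\pi_K),$$

and $1-\pi_x=w(1-\omega_x)$. □

The basic sequence is $\omega^*_x=q^{\min\{x,j\}}$, which is convex. Writing $1-\omega_x^*=(1-q)\sum_{i<\min\{x,j\}}q^i$ and exchanging the sums gives

$$\gamma(\omega^*)=\frac{1-q}{\eta K}\sum_{i=0}^{j-1}q^i\big(K-t-i-(\eta-1)t\big)=\Gamma(L)>0.\tag{10}$$

### A.2 Hiding the optimum

**Lemma 3 (Hiding).** *Assume (9). Suppose that, for every $O$, each permitted query $T$ has $g(T)=\varphi(|T|)$ unless $|T\cap O|>t$ and $|T|\le M$. Then every randomized algorithm with at most $Q$ queries has ratio at most*

$$\frac1\eta-w\gamma(\omega)+\frac Kn+Q\binom M{t+1}\Big(\frac Kn\Big)^{t+1}.$$

*Proof.* Fix the coins and run the algorithm on the oracle $\varphi(|\cdot|)$. This oracle is monotone submodular, hence a legal surrogate for itself. The run fixes at most $Q$ queries and an output $T_0$.

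Now draw $O$ uniformly among the $K$-sets. A fixed $(t+1)$-set lies in $O$ with probability at most $(K/n)^{t+1}$. By a union bound, the last term of the display bounds the probability that $g$ differs from $\varphi(|\cdot|)$ on one of the fixed queries. In that event we bound the ratio by $1$.

Otherwise, induction on the queries shows that the run on $g$ also returns $T_0$. We have $f(T_0)\le F(K,0)+|T_0\cap O|$ and $\mathbb E|T_0\cap O|\le K^2/n$. Dividing by $K$ and averaging over $O$ and the coins shows that some $O$ satisfies the bound. □

### A.3 Proof of Theorem 1(ii)

Take $t=\lceil K/\eta\rceil-1$ and $X=\infty$. For an integer $D\ge2L+1$, put

$$\omega_x=\omega^*_x\Big(1-\frac{(x-j)_+}D\Big)_+,\qquad \Omega=\sum_{x\ge1}\omega_x=L(1-q^j)+q^j\,\frac{D-1}2,\qquad w=\frac{(\eta-1)L}{\eta\Omega-L}.$$

The sequence is convex because its last geometric decrement $q^j/L$ is at least the following decrement $q^j/D$. Since $\Omega\ge L$, we have $0<w\le1$.

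As $D\to\infty$, we have $w\to0$ and $\gamma(\omega)\to\gamma(\omega^*)$, because $\gamma$ involves only $\omega_1,\dots,\omega_K$. By (10), we can fix $D$, depending only on $K$ and $\eta$, such that $\gamma(\omega)>0$ and $w\le1/(t+1)$.

*The conditions (9).* First, $t(\pi_{x-1}-\pi_x)\le tw\le1-w\le\pi_x$. Next, $h_x=\pi_x$ for $x\le j$, and for $1\le k\le D$,

$$h_j-h_{j+k}=\frac{wq^jk}L\Big(1-\frac{k+1}{2D}\Big)\ge\frac{wq^jk}{D}\cdot\frac{D-1}{2L}\ge\pi_j-\pi_{j+k}.$$

Both sequences are constant from $j+D$ on, so $h_x\le\pi_x$ throughout. The choice of $w$ gives

$$\eta h_x=\eta\Big(1-\frac{w\Omega}L\Big)=1-w=\pi_x\qquad\text{for }x\ge j+D.\tag{11}$$

Since $h$ is nonincreasing, this also shows that $h_x\ge0$ for all $x$.

*Large sets reveal nothing.* If $x\ge j+D$ and $y\ge t$, then (11) gives

$$G(x,y)=\varphi(x+t)+(y-t)(1-w)=\varphi(x+y).$$

Lemma 3 therefore applies to queries of any size, with $M=j+D+K$.

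Put $\delta=w\gamma(\omega)/3$. For $n\ge K/\delta$, a ratio of at least $1/\eta-\delta$ forces $Q\binom M{t+1}(K/n)^{t+1}\ge\delta$. Since $t+1=\lceil K/\eta\rceil$, the claim follows. □

## B Proofs for Section 3.3: smaller exponents

Keep the notation of Appendix A, with $t\ge1$. When analyzing an algorithm, let $O$ be an optimal $K$-set and normalize $f(O)=K$.

### B.1 The upper bound on the ratio

**Lemma 4.** *Let $w=\min\{1,(K-t)/t\}$. Every randomized algorithm with $o(n^{t+1})$ queries on sets of size at most $K$ has ratio at most $1/\eta-w\Gamma(L)+o(1)$.*

*Proof.* Take $\omega=\omega^*$ and $X=K$. For $x\le j$ we have $h_x=\pi_x$. Afterwards $h$ decreases and $\pi$ is constant. Since $K-j\le\eta t$, we have $w(K-j)/L\le1$, so

$$h_K=1-w+wq^j-\frac{w(K-j)}Lq^j\ge(1-w)(1-q^j)\ge0.$$

Also $t(\pi_{x-1}-\pi_x)\le tw\,\omega_x/L\le\omega_x\le\pi_x$. Thus (9) holds. Apply Lemma 3 with $M=K$, and use (10). □

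### B.2 Enumeration with a penalty

For every $(t-1)$-set $P$, compute its greedy completion $S_P$ and the smallest greedy gain $a_P$. Return a completion that maximizes $g(S_P)-(\eta-1)t\,a_P$. This takes $O(n^t)$ feasible queries.

**Lemma 5.** *This algorithm has ratio at least $1/\eta-\Gamma(K-t)$.*

*Proof.* By averaging, $O$ has a $t$-subset of value at least $t$. Let $P$ consist of $t-1$ of its elements. Let $Z$ maximize $f$ among all $t$-sets containing $P$, and put $z=f(Z)\ge t$.

For $0\le i\le K-t$, let $T_i$ be the set of size $t+i$ in the completion of $P$, and put $s_i=g(T_i)-g(T_0)$. The greedy rule gives $g(T_0)\ge g(Z)$. The choice of $Z$ gives $f(T_0)\le z$, so $f(T_i)\le z+s_i$ by (1). Since $|O\setminus T_i|\le K-t+1$, for $i<K-t$ we have

$$K\le f(T_i\cup O)\le z+s_i+(K-t+1)(s_{i+1}-s_i).$$

With $r=(K-t)/(K-t+1)$, induction gives $s_i\ge(K-z)(1-r^i)$.

Interpolate $s$ linearly. Its slope is at least $a_P$, and $K-t-(\eta-1)t=\Delta$. Hence

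$$g(S_P)-(\eta-1)t\,a_P\ge g(T_0)+s_\Delta\ge g(Z)+(K-z)(1-r^{[\Delta]}).$$

Let $S$ be the returned completion, with smallest gain $a$. Its score is at least that of $S_P$. By (2) and (3),

$$\eta f(S)\ge g(S)-(\eta-1)ta+(\eta-1)v(Z)\ge\eta z+(K-z)(1-r^{[\Delta]}).$$

The right side increases with $z$. At $z=t$ it equals $K-\eta K\,\Gamma(K-t)$, by (8). □

### B.3 Greedy with blocks

Starting from $S_0=\emptyset$, obtain $S_i$ from $S_{i-1}$ by adding the $t$ elements that jointly maximize $g$, for $i=1,\dots,\lfloor K/t\rfloor$. Then add a best predicted block of $K\bmod t$ elements to obtain $S$. This also takes $O(n^t)$ feasible queries.

**Lemma 6.** *If $K\bmod t\le(\eta-1)t$, this algorithm achieves the left side of (7).*

*Proof.* Put

$$a=\frac1t\max_{|Z|\le t}f(Z\mid S),\qquad C=(\eta-1)\big(v(S)+ta\big),\qquad y_i=\frac{g(S_i)+C}\eta.$$

For $|Z|\le t$, the block rule and monotonicity give $g(S_{i-1}\cup Z)\le g(S_i)$. Lemma 1 gives $v(S_{i-1}\cup Z)\le v(S)+ta$. Hence $f(S_{i-1}\cup Z)\le y_i$ by (2). In particular $y_1\ge\mathrm{OPT}_t\ge t$.

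For $i\ge2$, choose a $t$-set $Z\subseteq O$ with $f(Z\mid S_{i-1})\ge\frac tKf(O\mid S_{i-1})$. Then

$$K\le f(S_{i-1}\cup Z)+\frac{K-t}t\,f(Z\mid S_{i-1})\le y_i+\frac Lt(y_i-y_{i-1}).$$

Therefore $K-y_i\le(K-t)\big(\frac L{L+t}\big)^{i-1}$ for $1\le i\le\lfloor K/t\rfloor$.

By averaging, submodularity and (1), every block of $k\le t$ elements in the run has predicted gain at least $ka$. Let $\bar g$ on $[0,K]$ linearly interpolate the predicted values of the run as a function of cardinality. Its slope is at least $a$, so

$$\eta f(S)=\bar g(K)-(\eta-1)ta+C\ge\bar g(t+\Delta)+C.$$

The hypothesis says that $t+\Delta\le t\lfloor K/t\rfloor$. Thus $f(S)$ is at least the linear interpolation of $(y_i)$ at $1+\Delta/t$, which is at least $K-(K-t)\big(\frac L{L+t}\big)^{[\Delta/t]}$. □

### B.4 Proof of Theorem 2

Lemmas 4 and 5 give

$$w\Gamma(L)\le\frac1\eta-\alpha_t\le\Gamma(K-t).$$

Put $\Lambda=\sum_{i\ge0}(\Delta-i)_+$. It linearly interpolates the convex function $\Delta(\Delta+1)/2$ at the integers, and it has $\lceil\Delta\rceil$ nonzero terms, each at most $\Delta$. Hence $\Delta(\Delta+1)/2\le\Lambda\le\Delta(\Delta+1)$.

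Since $K-t>K(\eta-1)/\eta$,

$$\Gamma(K-t)\le\frac\Lambda{\eta K(K-t+1)}\le\frac{\Delta(\Delta+1)}{(\eta-1)K^2}.$$

For $i<\Delta\le L$ we have $q^i\ge q^L\ge1/\mathrm e$. Also $w/(L+1)\ge w/(2L)\ge1/(2\eta K)$. Therefore

$$w\Gamma(L)\ge\frac{\Delta(\Delta+1)}{4\mathrm e\,\eta^2K^2}.$$

As $4\mathrm e<11$, this proves (6).

If $\eta\ge2$ or $t$ divides $K$, then Lemma 6 applies. In both cases $t\le K/2$, so $w=1$. By (8), $1/\eta-\Gamma(L)=1-(1-t/K)q^{[\Delta]}$. This proves (7). □

## C Proofs for Section 3.4: matroids

We use the exchange theorem of Greene & Magnanti (1975): for bases $S,O$ of a matroid and any partition $S=A_1\cup\dots\cup A_m$, there is a partition $O=Z_1\cup\dots\cup Z_m$ such that every $(S\setminus A_i)\cup Z_i$ is a base. Counting elements shows that $|Z_i|=|A_i|$.

**The algorithm.** Let $m=\min\{\lfloor\eta\rfloor,K\}$, and let $\mu$ be the largest predicted value of an independent singleton. Then $\mu\le\eta f(O)$, and $g(T)\le\eta K\mu$ for every independent set $T$. If $\mu=0$, every base is optimal, so assume $\mu>0$.

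Maintain a base $S$ partitioned into $m$ nonempty blocks $A_i$, each of size at most $\lceil K/m\rceil=\lceil K/\lfloor\eta\rfloor\rceil$. Its potential is

$$\Phi=\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}\frac{(|J|-1)!\,(m-|J|)!}{m!}\;g\Big(\bigcup_{i\in J}A_i\Big).$$

A move replaces one block by a set of the same size so that the union remains a base. Make moves that increase $\Phi$ by more than $\varepsilon\mu/m$ until none is left.

The weights in $\Phi$ sum to $1+\frac12+\dots+\frac1m\le m$, so $0\le\Phi\le m\eta K\mu$. There are therefore at most $m^2\eta K/\varepsilon$ moves. Searching for one takes $O(n^{\lceil K/m\rceil})$ queries, all on independent sets.

**The guarantee.** Order the final blocks uniformly at random, and let $B_i$ be the union of the blocks before $A_i$. Define $\sigma_i(Z)=\mathbb E\,g(Z\mid B_i)$. Telescoping gives $\sum_i\sigma_i(A_i)=g(S)$.

For $J\ni i$, the weight of $J$ in $\Phi$ is the probability that the predecessors of $i$ are exactly $J\setminus\{i\}$. Replacing $A_i$ by $Z$ thus changes $\Phi$ by $\sigma_i(Z)-\sigma_i(A_i)$. For the sets $Z_i$ of the exchange theorem, termination implies

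$$\sum_i\sigma_i(Z_i)\le g(S)+\varepsilon\mu.\tag{12}$$

With probability $1/m$, block $i$ is first and $g(Z_i\mid B_i)=g(Z_i)$. In all other cases, (1), submodularity and Lemma 1 give

$$g(Z_i\mid B_i)\ge f(Z_i\mid S)\ge v(Z_i)-v(S).$$

Moreover $g+(m-1)v=\eta f-(\eta-m)v\ge mf$, because $v\le f$ and $m\le\eta$. Hence

$$\sigma_i(Z_i)\ge f(Z_i)-\Big(1-\frac1m\Big)v(S).$$

Sum over $i$ and use submodularity, (12) and (2):

$$f(O)\le\sum_if(Z_i)\le g(S)+(m-1)v(S)+\varepsilon\mu\le\eta f(S)+\varepsilon\eta f(O).$$

Dividing by $\eta$ proves Theorem 3. □
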